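# The Generalized Bouncy Particle Sampler on Ill-Conditioned Gaussian Targets: A Lower Bound and a Pure-Jump Scaling Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized bouncy particle sampler (GBPS) of Wu and Robert needs no refreshment rate, because each bounce resamples the part of the velocity orthogonal to the gradient. We study what this costs on ill-conditioned Gaussian targets. On every Gaussian of dimension at least two and condition number $\kappa$, the stationary sampler needs at least order $\kappa/(1+\log\kappa)$ bounces to cross the widest direction. In fixed dimension, order $\sqrt\kappa$ is known to suffice for the tuned bouncy particle sampler. When one direction of the Gaussian shrinks and the others stay fixed, we show that the exact order is $\kappa/\sqrt{\log\kappa}$. On this scale the wide coordinates converge, in finite-dimensional distributions, to an explicit pure-jump process.

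## 1 Introduction

Reversible Markov chain Monte Carlo algorithms with local moves explore a narrow distribution by a random walk. Samplers based on piecewise deterministic Markov processes aim to avoid this by keeping their direction of motion. The main examples are the bouncy particle sampler (BPS) ([16], [6]) and the zig-zag sampler [3]. BPS can be reducible, so its velocity is refreshed at a rate which the user must choose. Wu and Robert [19] proposed the generalized bouncy particle sampler (GBPS), which randomizes the bounces and has no such parameter. They proved invariance of the target, gave a condition for uniqueness of the invariant distribution, and reported performance comparable with BPS on well-conditioned examples. A related randomization is used in forward event-chain Monte Carlo [14].

It is natural to ask whether this comparison survives poor conditioning. For Gaussians with two scales $1$ and $\varepsilon$, Bierkens, Kamatani and Roberts [4] found a cost of order $\varepsilon^{-1}$ for BPS and, in general, $\varepsilon^{-2}$ for the zig-zag sampler. Their work is the closest to ours; the random walk Metropolis algorithm is treated in [2]. The $L^2$ rates of Lu and Wang [12] also give $O(\sqrt\kappa)$ events per relaxation time for tuned BPS on Gaussians of fixed dimension. The recent scaling limits for randomized bounces in [17] and the lower bound in [8] concern growing dimension. None of these results determines how GBPS depends on the condition number.

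In this article, we first show that the bounce positions of GBPS, together with one scalar, form a reversible Markov chain. This gives an explicit lower bound for every Gaussian target in dimension $d\ge2$, of order at least $\kappa/(1+\log\kappa)$ bounces. We then find the exact behaviour in equilibrium when one direction has width $\varepsilon\to0$ and the others are fixed. Up to rotation and dilation, this covers all ill-conditioned Gaussians in the plane. The wide coordinates decorrelate after order
$$\varepsilon^{-2}\big/\sqrt{\log(1/\varepsilon)}$$
bounces. Although the target is Gaussian and the paths are continuous, the limit is a pure-jump process. The reason is particular to GBPS: its speed in the narrow direction changes slowly, and it makes its progress during rare periods when that speed is very small.

Several ideas come from elsewhere. Reversibility up to a velocity flip is studied in [1], and reversibility of the collision chain is familiar for random billiards [9]. Logarithmic corrections in thin channels appear in [5], and nonlocal limits of kinetic models in ([11], [13]). The description of a square root through a process on a half-space goes back to ([18], [15]); see also [7]. We use the method of perturbed test functions [10].

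Section 2 recalls the sampler. Section 3 contains the results, Section 4 gives two examples, and Section 5 concludes. The scaling limit is proved in the Appendix.

## 2 Piecewise Deterministic Samplers

Let $\mu(dx)\propto e^{-U(x)}dx$ be the target on $\mathbb R^d$, $d\ge2$. We assume that $U$ is $C^1$, tends to infinity at infinity, and satisfies $\mu(|\nabla U|)<\infty$. We write $\psi$ for the standard normal law of the velocity, or its density, and $\mathbf n=\nabla U/|\nabla U|$.

### 2.1 Generalized Bouncy Particle Sampler

GBPS is the process $(x_t,v_t)$ with the following dynamics.

1. **The deterministic dynamic**: $\dot x_t=v_t$ and $\dot v_t=0$.
2. **The event occurrence**: bounces happen at rate $(v_t\cdot\nabla U(x_t))_+$.
3. **The transition dynamic**: with an independent $\zeta\sim\psi$, the velocity becomes
$$v'=\zeta-\big((\zeta+v)\cdot\mathbf n\big)\,\mathbf n.\tag{1}$$

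The law $\mu\otimes\psi$ is invariant [19, Theorem 1]. The sampler commutes with rotations and translations, and with dilations if time is rescaled.

Let $T_0<T_1<\cdots$ be the bounce times. The path between $T_{i-1}$ and $T_i$ is the $i$-th *flight*, and its duration is $\tau_i$. The number $s_i=|v\cdot\mathbf n|$ at time $T_i$ is the same before and after the bounce. We call $b_i=(x_{T_i},s_i)$ the *skeleton*, and define the probability measure
$$\nu(dx,ds)\propto|\nabla U(x)|\,\mu(dx)\otimes se^{-s^2/2}ds,\qquad s>0.$$

The second factor is the Rayleigh law, denoted by $\mathrm{Ray}$. If $\rho\sim\mathrm{Ray}$, then $\mathbb E\rho^2=2$ and $\mathbb E\rho=\mathbb E\rho^{-1}=m$. Here and below,
$$m=\sqrt{\pi/2},\qquad c=2+m^2=2+\pi/2 .$$

## 3 The Cost of the Generalized Bouncy Particle Sampler

GBPS is irreversible, but a bounce erases all information about the direction of travel.

**Theorem 1.** *The skeleton is a Markov chain whose kernel $P$ is reversible with respect to $\nu$. If $b_0\sim\nu$, the law of the first $M$ flights is invariant under time reversal, for every $M$.*

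*Proof.* By (1), the new velocity is $-s_i\mathbf n$ plus an independent standard normal vector in $\mathbf n^\perp$. This gives the Markov property. If $b_0\sim\nu$, the starting point, velocity and duration $(x,v,\tau)$ of the first flight have density proportional to
$$\psi(v)\,(v\cdot\nabla U(x))_-\,(v\cdot\nabla U(x+\tau v))_+\exp\Big\{-U(x)-\int_0^\tau(v\cdot\nabla U(x+tv))_+dt\Big\}.\tag{2}$$
The exponent equals $-U(x+\tau v)-\int_0^\tau(v\cdot\nabla U(x+tv))_-dt$. Hence (2) is invariant under the volume-preserving map $(x,v,\tau)\mapsto(x+\tau v,-v,\tau)$, which exchanges $b_0$ and $b_1$. The flights are conditionally independent given the skeleton, so both claims follow. ∎

### 3.1 A Lower Bound for Every Gaussian Target

Let $U(x)=x\cdot Ax/2$, where $A$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_d$, and let $\kappa=\lambda_d/\lambda_1$. For a flight with velocity $v$, put
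$$\sigma=(v\cdot Av)^{1/2},\qquad\delta=1/\sigma .$$
Let $x_*$ minimize $U$ on the line of the flight. We write the endpoints as $x_\pm=x_*\pm\rho_\pm\delta v$, so that $\tau=(\rho_-+\rho_+)\delta$.

**Lemma 1.** *If $b_0\sim\nu$, the velocity of a flight has density $\sigma\psi/\mathbb E_\psi\sigma$. Given $v$, the variables $x_*,\rho_-,\rho_+$ are independent, with $x_*\sim N(0,A^{-1}-\delta^2vv^T)$ and $\rho_\pm\sim\mathrm{Ray}$. Moreover, $\rho_+$ is independent of the history up to the start of the flight, including $v$.*

*Proof.* Fix $v$. If $x\sim\mu$, then $\rho_-=-\delta\,v\cdot Ax$ is standard normal. It is independent of $x_*=x+\rho_-\delta v$, which has the stated law. In (2), the two rates are $\sigma\rho_\mp$, the integral is $\rho_+^2/2$, and $d\tau=\delta\,d\rho_+$. This gives the joint law. The last claim holds because the integrated rate $\rho_+^2/2$ is a fresh exponential variable. ∎

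**Theorem 2.** *Let $d\ge2$, $T_0=0$ and $b_0\sim\nu$. Let $f$ be the coordinate along an eigenvector for $\lambda_1$, scaled so that $\mu(f^2)=1$. Put*
$$K=\frac{\operatorname{tr}A/\lambda_1}{4+\log\dfrac{\operatorname{tr}A}{\operatorname{tr}A-\lambda_d}}\ \ge\ \frac{\kappa}{4+\log(1+\kappa)} .$$
*Then, for every $M\ge1$,*
$$\mathbb E\big(f(x_{T_M})-f(x_0)\big)^2\le\frac{8M}{K},\qquad
\mathbb E\Big(\frac1{\mathbb ET_M}\int_0^{T_M}f(x_t)\,dt\Big)^2\ge\frac1{16(1+M/K)} .$$

*Proof.* We may assume that $A$ is diagonal, $\lambda_1=1$ and $f$ is the first coordinate. Inner products are taken in $L^2(\nu)$. By Lemma 1,
$$\|f\|^2=1+\mathbb E[\delta^2v_1^2]\le2,\qquad
\langle f,(I-P)f\rangle=\tfrac12\mathbb E[\tau^2v_1^2]=c\,\frac{\mathbb E_\psi[v_1^2/\sigma]}{\mathbb E_\psi\sigma}.$$

Put $t=\operatorname{tr}A$ and $r=t-\lambda_d$. Since $\mathbb E_\psi\sigma^2=t$ and $\mathbb E_\psi\sigma^4\le3t^2$, Hölder's inequality gives $\mathbb E_\psi\sigma\ge\sqrt{t/3}$. Also $2\sum_{i<j}\lambda_i\lambda_j\ge tr$, so $\prod_i(1+2s\lambda_i)\ge\max\{1,st,s^2tr\}$. Splitting the next integral at $1/t$ and $1/r$ gives
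$$\mathbb E_\psi\frac{v_1^2}{\sigma}=\int_0^\infty\frac{\mathbb E_\psi[v_1^2e^{-s\sigma^2}]}{\sqrt{\pi s}}ds
\le\int_0^\infty\frac{ds}{\sqrt{\pi s\prod_i(1+2s\lambda_i)}}\le\frac{4+\log(t/r)}{\sqrt{\pi t}} .$$
As $c\sqrt{3/\pi}<4$, we obtain $\langle f,(I-P)f\rangle\le4/K$. The first claim follows from the spectral theorem and the inequality $1-q^M\le M(1-q)$ on $[-1,1]$.

Let $J_i$ be the integral of $f$ over the $i$-th flight. By Theorem 1, the function $j(b)=\mathbb E[J_1\mid b_0=b]$ also equals $\mathbb E[J_1\mid b_1=b]$. Thus $\mathbb EJ_1J_{1+k}=\langle j,P^{k-1}j\rangle$ for $k\ge1$. Since $\mathbb EJ_1^2\ge\|j\|^2$,
$$\mathbb E\Big(\sum_{i=1}^MJ_i\Big)^2\ge\langle j,W(P)j\rangle,\qquad W(q)=M+2\sum_{k=1}^{M-1}(M-k)q^{k-1}.$$

We claim that $W(q)\ge M^2/(2+M(1-q))$. For $q\le0$ this follows from $W(q)\ge M$. For $q\ge0$ we have $W(q)\ge Z:=\sum_{k=0}^{M-1}(M-k)q^k$. Chebyshev's sum inequality gives $\sum_{k=0}^{M-1}q^k\le2Z/M$. Therefore $(1-q)Z=M-\sum_{k=1}^Mq^k\ge M-2Z/M$, which proves the claim.

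By the Cauchy–Schwarz inequality,
$$\langle j,f\rangle^2\le\langle j,W(P)j\rangle\,\frac{4+4M/K}{M^2}.$$
Finally, reversal of the flight, Lemma 1 and $\sigma\ge|v|$ give
$$\langle j,f\rangle=\mathbb E\Big[\tau f\Big(\frac{x_-+x_+}2\Big)^2\Big]\ge\mathbb E[\tau f(x_*)^2]=\mathbb E\tau\,\Big(1-\mathbb E_\psi\frac{v_1^2}{\sigma^2}\Big)\ge\frac{\mathbb E\tau}2 .$$
Since $\mathbb ET_M=M\,\mathbb E\tau$, the second claim follows. ∎

### 3.2 The Scaling Limit with One Narrow Direction

The logarithm in Theorem 2 matters only when one eigenvalue dominates the trace. We now fix a positive definite matrix $B$ of size $n=d-1\ge1$ and consider
$$A=\operatorname{diag}(\varepsilon^{-2},B),\qquad x=(\varepsilon\xi,y),\qquad\varepsilon\to0.\tag{3}$$
Put
$$L=\log(1/\varepsilon),\qquad\gamma=N(0,B^{-1}),\qquad\mathcal L=\Delta-By\cdot\nabla,\qquad g(y)=|By|^2 .$$
We write $\langle\cdot,\cdot\rangle_\gamma$ and $\langle\cdot,\cdot\rangle_g$ for the inner products of $L^2(\gamma)$ and $L^2(g\gamma)$. The limit is governed by the operator
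$$\Lambda=g\,\big(-g^{-1}\mathcal L\big)^{1/2},$$
which we now define precisely.

Integration by parts gives $\int gf^2d\gamma\le2\operatorname{tr}B\int f^2d\gamma+4\int|\nabla f|^2d\gamma$. Together with the Gaussian Poincaré inequality, this shows that $\int|\nabla f|^2d\gamma$, with domain $H^1(\gamma)$, is a Dirichlet form on $L^2(g\gamma)$. Its operator $\mathcal T=-g^{-1}\mathcal L$ has a spectral gap above the constants. Let $\mathcal S=\mathcal T^{1/2}$, and let $q_t$ be the Markov kernel of $e^{-t\mathcal T}$. On $D(\mathcal S^{1/2})\cap L^2(\gamma)$, set
$$\mathcal E(f)=\|\mathcal S^{1/2}f\|_g^2=\frac1{4\sqrt\pi}\int_0^\infty\!\!\iint\big(f(y)-f(y')\big)^2q_t(y,dy')\,g(y)\gamma(dy)\,\frac{dt}{t^{3/2}}.\tag{4}$$

This form is closed in $L^2(\gamma)$. Indeed, by the gap, an $\mathcal E$-Cauchy sequence converges in $L^2(g\gamma)$ up to additive constants, and convergence in $L^2(\gamma)$ forces the constants to converge. By (4), $\mathcal E$ is a Dirichlet form of pure-jump type. It vanishes exactly on the constants. We define $\Lambda$ as its nonnegative self-adjoint operator in $L^2(\gamma)$.

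**Theorem 3.** *Start GBPS for the target (3) from $\mu\otimes\psi$, and let $Y^\varepsilon_t=y_{t/(\varepsilon\sqrt L)}$. As $\varepsilon\to0$, the finite-dimensional distributions of $Y^\varepsilon$ converge to those of the stationary Markov process with invariant law $\gamma$ and generator*
$$-\frac{\sqrt{2+\pi/2}}{\pi}\,\Lambda .$$
*The convergence is locally uniform in the time arguments.*

The proof is in the Appendix. The following informal computation, which the proof does not use, explains the time scale. Let $p$ be the speed in the narrow direction. After averaging, one bounce acts on functions of $(p,y)$ like the identity plus
$$\varepsilon^2Lg\,\big(\partial_p^2+(p^{-1}-p)\partial_p\big)+c\,\varepsilon^2p^{-2}\mathcal L .$$
The factor $L$ comes from bounces near $\xi=0$, where the gradient is tilted. Suppose that $g$ were constant and $\mathcal L$ were replaced by an eigenvalue $-\lambda$. Then $p^\vartheta$, with $\vartheta^2=c\lambda/(Lg)$, would be an eigenfunction with eigenvalue $-\varepsilon^2\sqrt{cLg\lambda}$. This accounts for both square roots.

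### 3.3 Consistency of the Estimator

In equilibrium, the bounce rate for the target (3) is $\mathbb E_\psi\sigma/\sqrt{2\pi}\sim1/(\pi\varepsilon)$. Theorem 3 therefore gives the exact order of the cost.

**Theorem 4.** *In the setting of Theorem 3, let $f\in L^2(\gamma)$ be nonconstant. Let $T_\varepsilon>0$ be deterministic, and let $M_\varepsilon$ be the expected number of bounces in $[0,T_\varepsilon]$. Then $T_\varepsilon^{-1}\int_0^{T_\varepsilon}f(y_t)\,dt\to\gamma(f)$ in mean square if and only if*
$$M_\varepsilon\,\varepsilon^2\sqrt{\log(1/\varepsilon)}\to\infty .$$

*Proof.* The condition says that $t_\varepsilon=\varepsilon\sqrt L\,T_\varepsilon\to\infty$. Let $V_\varepsilon(t)$ be the variance of the average of $f(Y^\varepsilon)$ over $[0,t]$. Let $V(t)$ be the same quantity for the limit process, with $V(0)=\operatorname{Var}_\gamma f$.

All one-time marginals equal $\gamma$. We can therefore approximate $f$ by bounded continuous functions, and Theorem 3 gives $V_\varepsilon\to V$ locally uniformly on $[0,\infty)$. By the spectral theorem, $V$ is continuous and positive, and it tends to $0$ at infinity.

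If $t_\varepsilon$ has a bounded subsequence, the error consequently does not tend to $0$. If $t_\varepsilon\to\infty$, cutting the path into blocks of length $t$ gives $\limsup V_\varepsilon(t_\varepsilon)\le V(t)$ for every $t>0$. ∎

## 4 Examples

**Example 1** (correlated Gaussian in the plane). Take unit variances and correlation $\varrho\to1$. After a rotation and a dilation, this is (3) with $B=1$ and $\varepsilon^{-2}=\kappa=(1+\varrho)/(1-\varrho)$. Started in equilibrium, GBPS estimates the mean of the wide coordinate consistently exactly when its expected number of bounces is of larger order than $\kappa/\sqrt{\log\kappa}$. The limiting generator is a positive multiple of
$$-y^2\big(-y^{-2}(\partial_y^2-y\partial_y)\big)^{1/2}.$$

**Example 2** (Bayesian linear model with collinear covariates). Take a standard normal prior, unit noise variance and $N$ replicates of a fixed design of rank $k$, where $1\le k<d$. The posterior precision is $I+NC$ with $C$ of rank $k$. If $k=1$, Theorem 4 gives the order $N/\sqrt{\log N}$ for the unidentified coordinates. If $k\ge2$, the logarithm in Theorem 2 stays bounded, and at least order $N$ bounces are needed. In both cases, tuned BPS relaxes in $O(\sqrt N)$ events by [12].

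## 5 Conclusion

The resampling which frees GBPS from a refreshment rate also makes its skeleton reversible. As a result, the comparison with tuned BPS in [19] cannot extend to ill-conditioned Gaussians of fixed dimension. With one narrow direction and the others fixed, GBPS gains exactly a factor of order $\sqrt{\log\kappa}$ over the diffusive cost $\kappa$.

Theorem 4 shows that the dependence on $\kappa$ in Theorem 2 is sharp up to a factor of order $\sqrt{\log\kappa}$. We have not determined whether Gaussians with three or more scales attain the order $\kappa/\log\kappa$. Scaling limits for non-Gaussian targets and for cold starts are also left open.

## 6 Appendix

We prove Theorem 3. Until its final step, $T_0=0$ and $b_0\sim\nu$. Write $v=(u,w)\in\mathbb R\times\mathbb R^n$ and
$$a=\frac1{\varepsilon^2\sqrt L},\qquad p=\varepsilon\sigma=(u^2+\varepsilon^2w\cdot Bw)^{1/2},\qquad\delta=\varepsilon/p .$$

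The *line* of a flight is $\ell=(x_*,v)$, and $y_*$ denotes the $y$-part of $x_*$. By Lemma 1, the lines $\ell_1,\ell_2,\dots$ form a stationary Markov chain. We denote its kernel by $Q$ and its stationary law by $\mathfrak m$. By Theorem 1, the values of $(p,y_*,|v|)$ on two consecutive lines are exchangeable.

For a fixed $r>0$, define
$$\mathcal R=\{p\ge e^{-r\sqrt L},\ |y_*|\le r,\ |v|\le L\}.$$
Uniformly on $\mathcal R$, we have $\delta=\varepsilon^{1+o(1)}$ and $\log(1/\delta)\sim L$.

Since $\mathbb E_\psi p\to\sqrt{2/\pi}$, the density of $v$ under $\mathfrak m$ is at most $Cp\psi$. Hence $\mathfrak m(|v|>L)=O(e^{-L^2/3})$. As $p\ge|u|$, we also have, for every $k$,
$$\int_{\mathcal R}\delta^2(1+|v|)^kd\mathfrak m=O(\varepsilon^2\sqrt L),\qquad\int_{\mathcal R}\varepsilon\delta(1+|v|)^kd\mathfrak m=O(\varepsilon^2).\tag{5}$$

**Lemma 2.** *Under $\mathfrak m$, the law of $(p,y_*)$ converges in total variation to $\mathrm{Ray}\otimes\gamma$, and $\mathbb Ep^{-3/2}$ is bounded. With $z=-L^{-1/2}\log p$, the image of $a\delta^2\mathfrak m$ under $(z,y_*)$ converges in total variation on compact sets to $1_{z>0}\,dz\otimes\gamma$.*

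*Proof.* On $\mathcal R$, both $\delta|w|$ and $\varepsilon|w|$ tend to $0$ uniformly, and $|u|=p(1-\delta^2w\cdot Bw)^{1/2}$. By Lemma 1, the density of $(p,w,y_*)$ there is $1+o(1)$ times that of $\mathrm{Ray}\otimes N(0,I_n)\otimes\gamma$. Moreover,
$$a\delta^2\,pe^{-p^2/2}\,dp=e^{-p^2/2}\,|dz|,$$
and $e^{-p^2/2}\to1_{z>0}$ for $z\ne0$. The set $\{|v|>L\}$ contributes $o(1)$ in both statements, and $r$ is arbitrary. Finally, $\mathbb Ep^{-3/2}\le C\,\mathbb E_\psi|u|^{-1/2}$. ∎

The next lemma is the main computation. The symbols $\nabla$, $\Delta$ and $\mathcal L$ act on $y$, and all functions are evaluated at $(z,y_*)$.

**Lemma 3.** *Let $F\in C_c^\infty(\mathbb R\times\mathbb R^n)$, $\omega\in\{1,\sqrt L\}$ and $z=-\omega^{-1}\log p$. There are functions $\Phi=\Phi_\varepsilon$ of the line, with $\sup|\Phi-F|\to0$, such that the following limits hold in $L^1(\mathfrak m)$.*

*(a) If $\omega=\sqrt L$, then $a(Q-I)\Phi-a\delta^2(gF_{zz}+c\mathcal LF)-gF_z\to0$.*

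*(b) If $\omega=1$, then $(\varepsilon^2L)^{-1}(Q-I)\Phi-\mathcal DF\to0$, where $\mathcal DF=g\,(p^{-2}F_{zz}+F_z)$.*

*Proof.* Choose $r$ so that $|z|,|y|\le r-1$ on the support of $F$. Call a function of the line *negligible* if its $L^1(\mathfrak m)$ norm is $o(\varepsilon^2\sqrt L)$.

The next line $\ell'$ is determined by $\ell$, by $\rho=\rho_+$ and by the Gaussian vector $\zeta=(\zeta_0,\eta)$ in (1). For $\ell\in\mathcal R$, the notation $O(h)$ means a bound $Ch(1+|v|+|\zeta|+\rho)^C$. After taking the conditional expectation $\mathbb E_\ell$, only a power of $1+|v|$ remains. By (5), terms of size $O(\delta^2L^{-1/4})$, $O(\varepsilon\delta)$ or $\varepsilon^{3-o(1)}$ on $\mathcal R$ are negligible.

*Step 1: typical bounces.* Let $\ell\in\mathcal R$. By symmetry we take $u>0$. Put
$$G=By_*,\qquad\alpha=w\cdot G,\qquad\beta=\eta\cdot G,\qquad\theta=\delta/\rho,\qquad l=\log(1/\delta),$$
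so that $g=|G|^2$. Since $v\cdot Ax_*=0$, at the bounce point we have $\varepsilon\nabla U=(\xi,\varepsilon\tilde G)$, where
$$\xi=\frac up\,\rho-\frac pu\,\delta\alpha,\qquad\tilde G=G+\rho\delta Bw .$$
Also $\varepsilon v\cdot\nabla U=\rho p$. With $N^2=\xi^2+\varepsilon^2|\tilde G|^2$, formula (1) becomes
$$-\frac{u'}p=\frac{\xi(\rho+\delta\,\eta\cdot\tilde G)-\zeta_0p\delta^2|\tilde G|^2}{N^2},\qquad
w'=\eta-\varepsilon\tilde G\,\frac{\zeta_0\xi+\varepsilon\,\eta\cdot\tilde G+\rho p}{N^2}.$$
We need the increments
$$D=\log(p'/p),\qquad X=y_*'-y_*=\rho\delta\,(w+e^{-2D}w').$$
The last equality uses $\rho_-'=\rho\,\delta'/\delta$.

Let $\Gamma=C_0(1+|v|+|\zeta|)^2$ with $C_0$ large, and define
$$\mathcal G=\{\delta\Gamma<\rho\le L,\ |\zeta|\le L\},\qquad\mathcal B=\{\rho\le\delta\Gamma\}.$$
On $\mathcal G$ we have $\xi/\rho=1-\theta\alpha+O(\delta^2)$ and $w'=\eta+O(\varepsilon/\rho)$. Hence
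$$\frac{p'}p=\frac{(1-\theta\alpha)(1+\theta\beta)-\zeta_0pg\theta^2}{(1-\theta\alpha)^2+p^2g\theta^2}+O(\delta^2).$$
For large $C_0$ and small $\varepsilon$, the numerator and denominator are close to $1$, and $|D|\le1$. Taylor's formula gives
$$D=\theta(\alpha+\beta)+\theta^2\Big(\frac{\alpha^2-\beta^2}2-(\zeta_0p+p^2)g\Big)+O(\theta^3+\delta^2),$$
$$X=\rho\delta(w+\eta)-2\delta^2(\alpha+\beta)\eta+O(\varepsilon\delta+\delta^2\theta).$$

For fixed $|\zeta|\le L$, the Rayleigh integrals of $\theta$, $\theta^2$ and $\theta^3$ over $(\delta\Gamma,L]$ are $m\delta+O(\delta^2)$, $\delta^2l+O(\delta^2)$ and $O(\delta^2)$. Averaging over $\zeta$, we obtain
$$\begin{aligned}
\mathbb E_\ell[D;\mathcal G]&=m\delta\alpha+\delta^2l\,\big(\tfrac12(\alpha^2-g)-p^2g\big)+O(\delta^2),\\
\mathbb E_\ell[D^2;\mathcal G]&=\delta^2l\,(\alpha^2+g)+O(\delta^2),\\
\mathbb E_\ell[X;\mathcal G]&=m\delta w-2\delta^2G+O(\varepsilon\delta+\delta^3),\\
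\mathbb E_\ell[XX^T;\mathcal G]&=2\delta^2(ww^T+I)+O(\delta^3).
\end{aligned}\tag{6}$$
Since $D=O(\theta)$ and $X=O(\rho\delta)$ on $\mathcal G$, we also have
$$\mathbb E_\ell\big[|D|^3+|D||X|;\mathcal G\big]=O(\delta^2),\qquad\mathbb E_\ell\big[|X|^3;\mathcal G\big]=O(\delta^3).\tag{7}$$

*Step 2: early bounces.* We claim that
$$\mathbb P_\ell(\mathcal B)+\mathbb E_\ell[|D|;\mathcal B]=O(\delta^2).\tag{8}$$
Write $\rho=k\delta$, so that $k$ has density at most $\delta^2k$. By Markov's inequality, $\mathbb P_\zeta(\Gamma\ge k)^{1/2}\le C(1+|v|)^C(1+k)^{-4}$. This bounds $\mathbb P_\ell(\mathcal B)$.

Given $\ell$ and $\rho$, the variable $p'$ is the norm of a Gaussian vector. Let $\bar p^{\,2}=\mathbb E_\zeta p'^2$. One coordinate of this vector has second moment at least $\bar p^{\,2}/d$, so $\mathbb P_\zeta(p'\le h\bar p)\le Ch$ for all $h>0$. Using Markov's inequality for the upper tail, we get $\mathbb E_\zeta\log^2(p'/\bar p)\le C$.

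The normal speed at the bounce is $s=\rho p/N$, and
$$\mathbb E_\zeta u'^2=\frac{s^2\xi^2+\varepsilon^2|\tilde G|^2}{N^2},\qquad\mathbb E_\zeta|w'|^2\le s^2+d .$$
Therefore
$$\min\{\rho/N,\,1/p\}\le\bar p/p\le C\big((\rho+\delta|\tilde G|)/|\xi|+\delta\big).$$
We have $|\tilde G|\le C(1+|v|)(1+k)$ and $N\le C\delta(1+|v|)^2(1+k)$. It follows that
$$|\log(\bar p/p)|\le C\big(1+|v|+|\log k|+\big|\log|\xi/\delta|\big|\big).$$
Here $\xi/\delta$ is affine in $k$, with slope in $[1/2,1]$ and intercept of size at most $C|v|$. Applying the Cauchy–Schwarz inequality in $\zeta$, and then integrating against $\delta^2k(1+k)^{-4}dk$, proves (8).

*Step 3: localization.* Let
$$\mathcal X=\{|D|>L^{1/4}\}\cup\{\max(\rho,|\zeta|,|v'|)>L\}.$$
The second event has stationary probability $O(e^{-L^2/3})$. Outside it, the first event is contained in $\mathcal B$. By (8) and (5), $\mathbb P(\ell\in\mathcal R,\ \mathcal X)=o(\varepsilon^2\sqrt L)$.

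If $\ell\in\mathcal R$ and $\mathcal X$ does not occur, then $|X|\le\varepsilon^{1-o(1)}$. If in addition $(z,y_*)\in\operatorname{supp}F$, then $\ell'\in\mathcal R$. By exchangeability,
$$\mathbb P\big(\ell\notin\mathcal R,\ (z',y'_*)\in\operatorname{supp}F\big)=\mathbb P\big(\ell'\notin\mathcal R,\ (z,y_*)\in\operatorname{supp}F\big)=o(\varepsilon^2\sqrt L).$$
All test functions below are uniformly bounded and vanish off $\operatorname{supp}F$. We may therefore restrict to $\ell\in\mathcal R$ and ignore $\mathcal X$.

*Step 4: correctors.* Write $\simeq$ for equality up to $O(\delta^2/\omega)$ on $\mathcal R$ and negligible terms. By (8), the event $\mathcal B$ contributes only such terms to $(Q-I)F$. On $\mathcal G$, Taylor's formula with (6) and (7) gives
$$(Q-I)F\simeq2\delta^2\mathcal LF+\delta^2lg\Big(\frac{F_{zz}}{\omega^2}+\frac{p^2F_z}\omega\Big)+\Psi_1+\Psi_2,$$
where
$$\Psi_1=\delta\,w\cdot\mathbf f,\qquad\mathbf f=m\,(\nabla F-GF_z/\omega),$$
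$$\Psi_2=\delta^2\Big[w\cdot\nabla^2F\,w-\Delta F+\frac l2(\alpha^2-g)\Big(\frac{F_{zz}}{\omega^2}-\frac{F_z}\omega\Big)\Big].$$
We set $\Psi_1=\Psi_2=0$ when $|v|>L$. Then $\sup|\Psi_j|\le\varepsilon^{j-o(1)}$, so $\mathcal B$ contributes negligibly to $Q\Psi_j$.

On $\mathcal G$ we have
$$\delta'w'=\delta\big(1-\theta(\alpha+\beta)\big)\eta+O(\delta\theta^2+\varepsilon\delta/\rho),$$
$$\mathbf f(z',y'_*)=\mathbf f+\rho\delta\,\big((w+\eta)\cdot\nabla\big)\mathbf f+O(\theta/\omega+\delta^2).$$
Multiplying and averaging gives
$$Q\Psi_1\simeq m\delta^2(\operatorname{div}\mathbf f-G\cdot\mathbf f)\simeq m^2\delta^2\mathcal LF .$$

On $\mathcal G$, the value $\Psi_2(\ell')$ differs by $O(\delta^2l\theta)$ from the expression for $\Psi_2(\ell)$ with $w$ replaced by $\eta$. That expression has Gaussian mean zero, so $Q\Psi_2\simeq0$.

Take $\Phi=F+\Psi_1+\Psi_2$. Since $2+m^2=c$,
$$(Q-I)\Phi\simeq c\,\delta^2\mathcal LF+\delta^2lg\Big(\frac{F_{zz}}{\omega^2}+\frac{p^2F_z}\omega\Big).$$
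Both claims now follow from (5), $l\sim L$ and $\delta p=\varepsilon$. ∎

**Lemma 4.** *Suppose that a bounded function $h(p,y)$ is orthogonal in $L^2(\mathrm{Ray}\otimes\gamma)$ to $\mathcal DF$ for every $F\in C_c^\infty$. Then $h$ depends only on $y$.*

*Proof.* With $z=-\log p$, we have $\mathcal DF\,\mathrm{Ray}(dp)=g\,\partial_z(e^{-p^2/2}F_z)\,|dz|$. Since $g>0$ almost everywhere, for almost every $y$ we get $\partial_zh=C(y)e^{p^2/2}$ in the sense of distributions. Boundedness forces $C(y)=0$. ∎

**Lemma 5.** *Let $\varphi(y)$ be bounded and measurable, and let $M_\varepsilon$ be nonnegative integers with $M_\varepsilon/a\to t<\infty$. Then*
$$\|P^{M_\varepsilon}\varphi-e^{-t\sqrt c\,\Lambda}\varphi\|_{L^2(\nu)}\to0 .$$

*Proof.* *Step 1: a limiting equation.* First let $\varphi$ be continuous. Fix $\lambda>0$ and put $h_\varepsilon=(\lambda+a(I-P))^{-1}\varphi$, so that $|h_\varepsilon|\le\|\varphi\|_\infty/\lambda$. Test its equation against $b\mapsto\mathbb E[\Phi(\ell_1)\mid b_0=b]$. The operator $P$ is self-adjoint, and $\ell_2$ is independent of $b_0$ given $\ell_1$. Hence
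$$\mathbb E\Big[h_\varepsilon(b_0)\,\big(\lambda\Phi-a(Q-I)\Phi\big)(\ell_1)\Big]=\mathbb E\big[\varphi(y_0)\Phi(\ell_1)\big].\tag{9}$$

Let $\bar h_\varepsilon(p,y)$ be the conditional mean of $h_\varepsilon(b_0)$ given the variables $(p,y_*)$ of $\ell_1$. Along a subsequence, there are weak-$*$ limits in $L^\infty$:
$$\bar h_\varepsilon(p,y)\rightharpoonup h(p,y),\qquad\bar h_\varepsilon(e^{-z\sqrt L},y)\rightharpoonup H(z,y).$$
Use Lemma 3(b) in (9) and divide by $a\varepsilon^2L=\sqrt L$. Lemmas 2 and 4 show that $h=h(y)$.

Next use Lemma 3(a), Lemma 2 and the fact that $y_0-y_*\to0$ in probability. For every $F\in C_c^\infty$ we obtain
$$\lambda\langle h,F(0)\rangle_\gamma-\langle h,F_z(0)\rangle_g-\int_0^\infty\langle H(z),\,gF_{zz}+c\mathcal LF\rangle_\gamma\,dz=\langle\varphi,F(0)\rangle_\gamma.\tag{10}$$

*Step 2: identification of $h$.* If $f\in D(\mathcal T)$, then $f\in H^1(\gamma)\cap H^2_{\rm loc}$ and $\mathcal Lf=-g\mathcal Tf\in L^1(\gamma)$. Multiply $f$ by a cutoff $\chi(y/R)$ and mollify. The gradient of the cutoff and its image under $\mathcal L$ are uniformly bounded and tend to $0$ pointwise. So $f$ is a limit of $C_c^\infty$ functions in the norm
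$$\|(1+g)f\|_{L^1(\gamma)}+\|\mathcal Lf\|_{L^1(\gamma)}.$$
This norm is dominated by the graph norm of $\mathcal T$. Since $h$ and $H$ are bounded, (10) extends first to products of a test function of $z$ and such an $f$, and then to all $F\in C_c^2(\mathbb R;D(\mathcal T))$.

Let $h_1=(\lambda+\sqrt c\,\Lambda)^{-1}\varphi$ and $k=h-h_1$. Both are bounded. For $s>0$ put $f=e^{-s\mathcal T}k$, and take
$$F(z)=\chi(z/R)\,e^{-z\sqrt c\,\mathcal S}f,$$
where $\chi\in C_c^\infty(\mathbb R)$ equals $1$ on $[-1,1]$. The factor $e^{-s\mathcal T}$ makes this an admissible test function, for negative $z$ as well.

The expression $gF_{zz}+c\mathcal LF$ contains only terms in which $\chi$ is differentiated. Since $\|\mathcal Se^{-z\sqrt c\,\mathcal S}\|\le C/z$ for $z>0$, the integral in (10) is $O(1/R)$. Letting $R\to\infty$ gives
$$\lambda\langle h,f\rangle_\gamma+\sqrt c\,\langle h,\mathcal Sf\rangle_g=\langle\varphi,f\rangle_\gamma .$$
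By the definition of $\Lambda$, the function $h_1$ satisfies the same identity. Therefore
$$\lambda\langle k,e^{-s\mathcal T}k\rangle_\gamma=-\sqrt c\,\langle k,\mathcal Se^{-s\mathcal T}k\rangle_g\le0 .$$
As $s\to0$, the functions $e^{-s\mathcal T}k$ stay uniformly bounded and converge to $k$ in $\gamma$-measure. Hence $k=0$, whichever subsequence was chosen.

*Step 3: from resolvents to semigroups.* Using $y_0-y_*\to0$ once more, we have shown that, for every $\lambda>0$,
$$\langle\varphi,(\lambda+a(I-P))^{-1}\varphi\rangle_\nu\to\langle\varphi,(\lambda+\sqrt c\,\Lambda)^{-1}\varphi\rangle_\gamma .$$
The $y$-marginal of $\nu$ converges to $\gamma$ in total variation. By $L^2$ approximation, the limit therefore holds for all bounded measurable $\varphi$.

The total masses of the spectral measures of $\varphi$ also converge. Thus its spectral measure for $a(I-P)$ converges weakly to its spectral measure for $\sqrt c\,\Lambda$. The functions $(1-q/a)^{M_\varepsilon}$ are bounded by $1$ on $[0,2a]$ and converge locally uniformly to $e^{-tq}$. By polarization,
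$$\langle\varphi',P^{M_\varepsilon}\varphi\rangle_\nu\to\langle\varphi',e^{-t\sqrt c\,\Lambda}\varphi\rangle_\gamma$$
for all bounded $\varphi,\varphi'$. To finish, expand the squared norm in the statement. Apply this limit once with $2M_\varepsilon$ and $\varphi'=\varphi$, and once with $M_\varepsilon$ and $\varphi'=e^{-t\sqrt c\,\Lambda}\varphi$. ∎

*Proof of Theorem 3.* Lemma 5 and the Markov property give convergence of the finite-dimensional distributions of $(y_{T_{\lfloor at\rfloor}})_{t\ge0}$, with limiting generator $-\sqrt c\,\Lambda$. It remains to change the clock and the initial law.

For bounded $\Phi$, the sequence
$$\mathcal M_M=\Phi(\ell_{M+1})-\Phi(\ell_1)-\sum_{i=1}^M(Q-I)\Phi(\ell_i)$$
is a martingale. By stationarity,
$$\mathbb E\mathcal M_M^2=M\,\mathfrak m\big(\Phi^2-(Q\Phi)^2\big)\le2M\|\Phi\|_\infty\|(Q-I)\Phi\|_{L^1(\mathfrak m)}.\tag{11}$$

*Step 1: the clock.* Take $\Phi$ from Lemma 3(b) and $M=\lfloor at\rfloor$. The right side of (11) is $O(\sqrt L)$. Dividing the martingale by $a\varepsilon^2L=\sqrt L$ gives
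$$a^{-1}\sum_{i\le at}\mathcal DF(\ell_i)\to0\quad\text{in }L^1.$$
By Lemma 4 and the Hahn–Banach theorem, every bounded $k(p)$ with $\mathrm{Ray}(k)=0$ is an $L^1(\mathrm{Ray}\otimes\gamma)$ limit of functions $\mathcal DF$. With Lemma 2, this yields $a^{-1}\sum_{i\le at}k(p_i)\to t\,\mathrm{Ray}(k)$ for every bounded $k$.

Now $\tau_i/\varepsilon=(\rho_{-,i}+\rho_{+,i})/p_i$. The moment bound in Lemma 2 allows us to replace $1/p$ by a bounded truncation $k(p)$. The variables $(\rho_{+,i}-m)k(p_i)$ are orthogonal by Lemma 1. By time reversal, so are the variables $(\rho_{-,i}-m)k(p_i)$. Hence
$$\frac{T_{\lfloor at\rfloor}}{a\varepsilon}\to2m\,\mathrm{Ray}(1/p)\,t=\pi t\quad\text{in probability}.\tag{12}$$

*Step 2: short blocks of flights.* Take $\Phi$ from Lemma 3(a). By Lemma 2, $\|(Q-I)\Phi\|_{L^1(\mathfrak m)}=O(1/a)$. Doob's inequality and (11) give, for $0<\iota\le1$,
$$\limsup_{\varepsilon\to0}\ \mathbb E\max_{i\le\iota a}|\Phi(\ell_i)-\Phi(\ell_1)|\le C_F\sqrt\iota .$$
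Apply this with $F=\chi$ and $F=\chi y_j$, $1\le j\le n$, where $\chi\in C_c^\infty$ equals $1$ on $[-1,1]\times\{|y|\le R\}$.

For large $R$, we have $\chi=1$ at $\ell_1$ with probability close to $1$. For small $\iota$, it follows that with probability close to $1$, the variable $z$ stays bounded and $y_*$ stays close to its initial value throughout the block.

With probability tending to $1$, all flights in the block also have $\rho_\pm,|v|\le L$. On these events, the $y$-coordinate of each flight remains within $\varepsilon^{1-o(1)}$ of its $y_*$. So the oscillation of $y_t$ over a given block of $\iota a$ flights tends to $0$ in probability, as $\varepsilon\to0$ and then $\iota\to0$.

Let $t_\varepsilon\to t$. By (12), the time $t_\varepsilon/(\varepsilon\sqrt L)=t_\varepsilon a\varepsilon$ falls in a flight whose index is $at/\pi+o_{\mathbb P}(a)$. Hence $Y^\varepsilon_{t_\varepsilon}-y_{T_{\lfloor at/\pi\rfloor}}\to0$ in probability. This proves the theorem when $b_0\sim\nu$, with generator $-\pi^{-1}\sqrt c\,\Lambda$.

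*Step 3: the initial law.* By Lemma 1, the state at a uniform time in a flight biased by its duration has law $\mu\otimes\psi$. The remainder of that flight follows the GBPS dynamics. Under the initial law $\mu\otimes\psi$, the first skeleton state therefore has density $\mathbb E[\tau_1\mid b_1=\cdot\,]/\mathbb E\tau_1$ with respect to $\nu$.

By Lemma 2, these densities are bounded in $L^{3/2}(\nu)$. The convergences in probability in Steps 1 and 2 thus remain valid, as does the convergence of bounded conditional expectations given by Lemma 5.

The first bounce occurs at time $O_{\mathbb P}(\varepsilon)$, so the law of its $y$-coordinate tends weakly to $\gamma$. By uniform integrability, this convergence also holds against bounded measurable functions. The theorem follows. ∎

## References

[1] C. Andrieu and S. Livingstone. Peskun–Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Ann. Statist.* 49, 2021.

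[2] A. Beskos, G. Roberts, A. Thiery and N. Pillai. Asymptotic analysis of the random walk Metropolis algorithm on ridged densities. *Ann. Appl. Probab.* 28, 2018.

[3] J. Bierkens, P. Fearnhead and G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.* 47, 2019.

[4] J. Bierkens, K. Kamatani and G. O. Roberts. Scaling of piecewise deterministic Monte Carlo for anisotropic targets. arXiv:2305.00694.

[5] C. Börgers, C. Greengard and E. Thomann. The diffusion limit of free molecular flow in thin plane channels. *SIAM J. Appl. Math.* 52, 1992.

[6] A. Bouchard-Côté, S. J. Vollmer and A. Doucet. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. *J. Amer. Statist. Assoc.* 113, 2018.

[7] L. Caffarelli and L. Silvestre. An extension problem related to the fractional Laplacian. *Comm. Partial Differential Equations* 32, 2007.

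[8] A. Chevallier. Establishing an $\Omega(\sqrt d)$ complexity lower bound for PDMP samplers and how to break it: a sub-$\sqrt d$ algorithm for Gaussian-tailed targets. arXiv:2606.19909.

[9] F. Comets, S. Popov, G. M. Schütz and M. Vachkovskaia. Billiards in a general domain with random reflections. *Arch. Ration. Mech. Anal.* 191, 2009.

[10] L. C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh Sect. A* 111, 1989.

[11] M. Jara, T. Komorowski and S. Olla. Limit theorems for additive functionals of a Markov chain. *Ann. Appl. Probab.* 19, 2009.

[12] J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.* 32, 2022.

[13] A. Mellet, S. Mischler and C. Mouhot. Fractional diffusion limit for collisional kinetic equations. *Arch. Ration. Mech. Anal.* 199, 2011.

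[14] M. Michel, A. Durmus and S. Sénécal. Forward event-chain Monte Carlo: fast sampling by randomness control in irreversible Markov chains. *J. Comput. Graph. Statist.* 29, 2020.

[15] S. A. Molchanov and E. Ostrovskii. Symmetric stable processes as traces of degenerate diffusion processes. *Theory Probab. Appl.* 14, 1969.

[16] E. A. J. F. Peters and G. de With. Rejection-free Monte Carlo sampling for general potentials. *Phys. Rev. E* 85, 2012.

[17] H. Shiba and K. Kamatani. Diffusive scaling limits of forward event-chain Monte Carlo: provably efficient exploration with partial refreshment. arXiv:2602.17087.

[18] F. Spitzer. Some theorems concerning 2-dimensional Brownian motion. *Trans. Amer. Math. Soc.* 87, 1958.

[19] C. Wu and C. Robert. Generalized bouncy particle sampler. arXiv:1706.04781.
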